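# RECYCLING WHAT CAN BE OBSERVED: THE EXACT PRICE OF COMPRESSION IN TWO-WORKER LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In data-parallel training, compression need not inflate the leading statistical error, because each worker can observe its compression error and correct it later. When each sample is split between workers, as in vertical federated learning, the error in the gradient may be visible to nobody. We determine the exact price of compression in this setting. For two workers with finite data alphabets, a regular smooth model, and any budget of $R>0$ bits per sample, we give a one-sample formula for the local minimax constant of the excess risk. The optimum is over all interactive protocols with unlimited memory. In the distribution-free case, an optimal method compresses each sample without bias and recycles the part of the error that either worker can observe. Compression is free at every rate exactly when the gradient at the optimum is a sum of per-worker terms. The same theorem solves the classical multiterminal estimation problem in its local one-way and interactive forms. For Gaussian least squares with $d$ features that explain a fraction $\rho^2$ of the label variance, we show that the optimal variance-inflation factor is exactly $1+(1-\rho^2/d)/(4^R-1)$.

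## 1 INTRODUCTION

Compression saves bandwidth in distributed training, but it adds noise to the stochastic gradients. Intermittent Error Recycling (IER; Anonymous, 2027) removes this noise from the leading term of the convergence rate. Its workers record their compression errors and occasionally transmit the total. The reason offered for its success is that compression error, unlike sampling noise, can be observed.

This explanation depends on how the data are divided. In **(i) data-parallel training**, the gradient is a sum of terms, each known to one worker. In **(ii) vertical training**, workers hold different parts of the same sample, and the gradient couples those parts.

**The Unobservable Error Problem.** Suppose one worker holds a label $A$, another holds features $B$, and the loss is quadratic. If compression turns $A$ into $A+N$, the gradient changes by $-NB$. The first worker knows $N$ and the second knows $B$, so neither can record the error. A more elaborate protocol might still remove it by revisiting old samples, coding across samples, or interacting many times. We therefore ask:

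*Exactly how much variance inflation is unavoidable at a given bit rate, and is recycling the observable error the best that any algorithm can do?*

We answer both questions for two workers. Call a quantity *observable* if it is a sum of two shares, each computable by one worker from its own data and the messages. Such shares can be summed locally and exchanged once, at negligible cost. We prove that the optimal constant is the least variance of an observable, unbiased gradient estimate that can be built from **one sample** within the information budget.

The main step is an inequality that reduces a protocol on $T$ samples to a protocol on one sample with no loss. It holds for dependent data and any number of rounds. It measures error modulo observable quantities, which is the viewpoint suggested by IER.

### 1.1 Related Work

**Compression in data-parallel training.** Error feedback (Stich et al., 2018), batching with repeated compression (Huang et al., 2022; Tyurin et al., 2024), and IER all recover the leading stochastic term of uncompressed SGD. Lower bounds that exhibit inflation (Acharya et al., 2021) pass each gradient separately through a limited channel, which excludes recycling.

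**Activation compression.** Castiglia et al. (2022) and Valdeira et al. (2025) analyze particular compressed methods for vertical training. Wei et al. (2026) bound the variance added by activation compression. Ramasinghe et al. (2026) discuss why standard error feedback does not carry over to pipeline boundaries.

**Multiterminal estimation.** Berger (1979) asked how well a joint distribution can be estimated when its components are observed separately and communicated at a limited rate. Zhang & Berger (1988) and Han & Amari (1995) gave achievable bounds. Ahlswede & Burnashev (1990) characterized the one-way problem by a limit over unbounded block lengths. Amari (1989) solved the zero-rate case, where the projection onto additive functions already appears. The survey of Han & Amari (1998) leaves the general positive-rate problem open, and Amari (2011) studies restricted encoders for the binary case.

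Sharp converses are known at independence (Ahlswede & Csiszár, 1986; Hadar et al., 2019). For estimating a Gaussian correlation near $\rho$ with $k$ bits, Hadar et al. (2019) place the asymptotic squared error between $(1-|\rho|)^2/(2k\ln2)$ and $(1-\rho^2)^2/(2k\ln2)$.

**Information complexity.** We use the standard embedding of one sample into many, and the sampling method of Braverman & Rao (2014); see also Kaspi (1985). Related decompositions of protocols underlie XOR lemmas (Yu, 2022; Sawettamalya & Yu, 2025). We also recall a gap-majority lemma of the latter authors that loses $O(1)$ bits per copy, although we have not verified its statement. The rotation in our Gaussian proof is in the spirit of Geng & Nair (2014).

**Positioning of our contribution.** Our one-way scheme is essentially that of Han and Amari, and its interactive version uses known coding tools. The contribution is the matching lower bound at every positive rate, together with its evaluation for Gaussian data. To our knowledge, neither was previously known. The Gaussian result closes the gap left by Hadar et al.

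## 2 BACKGROUND

### 2.1 Problem Setup

The samples $(A_t,B_t)$, $t\le T$, are i.i.d. from $P_\theta$, where $\theta\in\mathbb R^n$ is unknown. Worker 1 holds $\mathbf A=(A_t)$ and worker 2 holds $\mathbf B=(B_t)$. They wish to minimize $f(\cdot,\theta)$ over a compact set $\mathcal X\subset\mathbb R^d$. In learning, $f(x,\theta)=\mathbb E_\theta\,\ell(x;A,B)$. In estimation, $f(x,\theta)=\frac12\|x-\theta\|^2$.

We work near a point $\theta_0$. Expectations without a subscript are taken at $\theta_0$.

**Assumption 2.1 (Regular model).** The alphabets $\mathcal A,\mathcal B$ are finite, with at least two elements each. The masses $P_\theta(a,b)$ are positive and $C^1$ in $\theta$. The score $s=\nabla_\theta\ln P_\theta(A,B)|_{\theta_0}$ satisfies $J_{\rm full}:=\mathbb E[ss^\top]\succ0$.

**Assumption 2.2 (Nondegenerate optimum).** The function $f$ is $C^2$. The possibly nonconvex function $f(\cdot,\theta_0)$ has a unique minimizer $x^*$, which is interior and has Hessian $H\succ0$.

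Set $C=H^{-1/2}\nabla^2_{x\theta}f(x^*,\theta_0)$. By the implicit function theorem, the minimizer $x(\theta)$ is $C^1$ near $\theta_0$, and $-H^{1/2}x(\theta)$ has derivative $C$ at $\theta_0$.

A *protocol of rate $R$* exchanges at most $RT$ bits. It may use public and private coins, unlimited memory, and unlimited computation. The public coins and the bits sent so far determine who speaks next and when to stop. The bits form at most $r\in\{1,2,\dots,\infty\}$ alternating messages, the last from worker 1. Worker 2 then outputs $\hat x$ using its data and the transcript $\Pi$. The case $r=\infty$ includes a parameter server with free broadcasts.

The optimal leading constant is

$$V_r(R)=\lim_{\epsilon\downarrow0}\ \lim_{T\to\infty}\ 2T\inf_{\text{protocols}}\ \sup_{\|\theta-\theta_0\|\le\epsilon}\mathbb E_\theta\big[f(\hat x,\theta)-f(x(\theta),\theta)\big].\tag{1}$$

Every statement about (1) holds with either $\liminf$ or $\limsup$ in $T$.

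### 2.2 Unbiased Compression with Observable Shares

A *one-sample protocol* acts on a single pair $(A,B)$. It has private coins, a finite public coin, and finitely many finite-valued messages, subject to the same limit $r$. We write $U$ for its public coin and transcript. Its information cost, in bits, is

$$\mathrm{IC}(U)=I(A;U\mid B)+I(B;U\mid A).$$

**Definition 2.3 (Observable estimate).** A random vector $\hat g$ is *$U$-observable* if $\hat g=\alpha(A,U)+\beta(B,U)$ for some functions $\alpha,\beta$. It is *unbiased* for $g(A,B)$ if $\mathbb E[\hat g\mid A,B]=g(A,B)$. A function of the form $\alpha(A)+\beta(B)$ is called *additive*.

Let $\hat s_U$ be the coordinatewise $L^2$ projection of $s$ onto the $U$-observable variables. Define

$$J(U)=\mathbb E[\hat s_U\hat s_U^\top],\qquad \mathcal V(U)=\operatorname{tr}\big(CJ(U)^{-1}C^\top\big),$$

with $\mathcal V(U)=\infty$ if $J(U)$ is singular. When $J(U)\succ0$,

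$$\mathcal V(U)=\min\big\{\mathbb E\|\hat g\|^2:\ \hat g\text{ is $U$-observable},\ \mathbb E[\hat gs^\top]=C\big\}.\tag{2}$$

Indeed, $\mathbb E[\hat gs^\top]=\mathbb E[\hat g\hat s_U^\top]$ for observable $\hat g$. Projecting any feasible $\hat g$ onto the span of $\hat s_U$ therefore gives $CJ(U)^{-1}\hat s_U$, which is itself feasible.

## 3 BASELINE METHODS AND THE COMPRESSION GAP

**Uncompressed training.** With unrestricted communication, the optimal constant is the classical $\operatorname{tr}(CJ_{\rm full}^{-1}C^\top)$. In the *distribution-free* learning problem, $\theta$ lists all but one of the masses $P(a,b)$. The constant is then $\mathbb E\|g\|^2$, where

$$g(A,B)=H^{-1/2}\nabla_x\ell(x^*;A,B).$$

**Compression without recycling.** Consider Gaussian least squares with $B\sim\mathcal N(0,I_d)$ and a unit-variance label $A$ satisfying $\mathbb E[A\mid B]=\rho B_1$. Here $\mathbb E\|g\|^2=d(1-\rho^2)$. Sending $U=A+N$, with independent Gaussian noise of variance

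$$\sigma_N^2=\frac{1-\rho^2}{4^R-1},\tag{3}$$

has information cost $R$. Substituting $U$ for $A$ multiplies the gradient variance by $1+1/(4^R-1)$.

**The gap.** Worker 1 can compute $N\,\mathbb E[B\mid A]$ and recycle it. The remaining error $N(B-\mathbb E[B\mid A])$ has variance $\sigma_N^2(d-\rho^2)$, so the factor falls to $1+(1-\rho^2/d)/(4^R-1)$. We will show that no protocol improves on this.

## 4 OPTIMAL ERROR RECYCLING

### 4.1 Why a Per-Sample Argument Fails

The Fisher information lost by a protocol is its mean squared error in predicting the total score $\sum_ts(A_t,B_t)$. One might try to bound this below by the sum of the errors for the individual scores. Recycling makes that bound false. If $s$ depends only on $A$, then $O(\log T)$ bits reveal the sum accurately while revealing almost nothing about a typical term.

### 4.2 Key Idea: Measuring Error Modulo Observable Terms

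We instead measure the distance of each score from the observable variables. Set $W_t=(\Pi,A_{>t},B_{<t})$. Lemma A.1 shows that, for every function $h$ and every protocol,

$$\inf_{\alpha,\beta}\mathbb E\Big(\sum_th(A_t,B_t)-\alpha(\mathbf A,\Pi)-\beta(\mathbf B,\Pi)\Big)^2\ \ge\ \sum_t\inf_{\alpha,\beta}\mathbb E\big(h(A_t,B_t)-\alpha(A_t,W_t)-\beta(B_t,W_t)\big)^2 .$$

Thus unobservable errors cannot cancel over time.

### 4.3 Algorithm Description

Fix $U$ with $\mathrm{IC}(U)<R$ and $J(U)\succ0$, and write $\hat s_U=\alpha(A,U)+\beta(B,U)$. The map $m(\theta)=\mathbb E_\theta\hat s_U$ vanishes at $\theta_0$ and has derivative $\mathbb E[\hat s_Us^\top]=J(U)$ there. It therefore has a $C^1$ inverse on a small ball around zero.

> **Algorithm 1: Compress and Recycle**
>
> 1. Run $U$ independently on every sample, coding each round of messages as one block (Appendix B.2). Call the results $U^{(1)},\dots,U^{(T)}$.
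> 2. Worker 1 computes $\bar\alpha=\frac1T\sum_t\alpha(A_t,U^{(t)})$. Worker 2 computes $\bar\beta=\frac1T\sum_t\beta(B_t,U^{(t)})$.
> 3. Worker 1 appends $\bar\alpha$, rounded to precision $1/T$, to its last message.
> 4. Worker 2 outputs $x(m^{-1}(\bar\alpha+\bar\beta))$ if $\bar\alpha+\bar\beta$ lies in that ball, and $x^*$ otherwise.

### 4.4 Convergence Guarantees

Our first result holds for every sample size. A subscript $\theta$ on $J$ or $\mathrm{IC}$ means evaluation at $\theta$ in place of $\theta_0$.

**Theorem 4.1.** *Under Assumption 2.1, take a deterministic $r$-message protocol of rate $R$, and let $F_T(\theta)$ be the Fisher information of $(\Pi,\mathbf B)$. For every $\theta$ there is an $r$-message one-sample protocol $U$ with*

$$\mathrm{IC}_\theta(U)\le R\qquad\text{and}\qquad F_T(\theta)\preceq T\,J_\theta(U).$$

Algorithm 1 matches this bound, which gives our main result.

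**Theorem 4.2 (Exact price of compression).** *Under Assumptions 2.1 and 2.2, for every $R>0$ and $r\in\{1,2,\dots,\infty\}$,*

$$V_r(R)=\inf_{U:\ \mathrm{IC}(U)\le R}\operatorname{tr}\big(CJ(U)^{-1}C^\top\big),$$

*where $U$ ranges over $r$-message one-sample protocols. Algorithm 1 approaches this value.*

The proofs are in Appendices A and B. For $r=1$ the formula is a finite-dimensional optimization problem. Both $\mathrm{IC}(U)$ and $J(U)$ are then averages over the posteriors of $A$ given $U$. By Carathéodory's theorem, $|\mathcal A|+n(n+1)/2+1$ values of $U$ suffice.

### 4.5 Specialization to Distribution-Free Learning

**Corollary 4.3 (Unbiased compression with recycling is optimal).** *In the distribution-free problem,*

$$V_r(R)=\underbrace{\mathbb E\|g\|^2}_{\text{sampling noise}}+\underbrace{\inf\ \mathbb E\|\hat g-g\|^2}_{\text{unavoidable inflation}} .$$

*The infimum is over $r$-message protocols $U$ with $\mathrm{IC}(U)\le R$ and $U$-observable estimates $\hat g$ that are unbiased for $g$.*

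Competing algorithms are not required to be unbiased, so unbiasedness is a conclusion here. The proof, in Appendix C, also shows that Algorithm 1 minimizes an unbiased surrogate loss of the form $\ell_1(x;A,U)+\ell_2(x;B,U)$. An optimal method thus spends its budget on converting the problem into a data-parallel one.

## 5 COMMUNICATION COMPLEXITY

The corollary identifies when the conclusion of IER holds, for any number of workers. Suppose worker $i\le M$ holds the component $Z_i$ of each sample, and the joint law has full support on a finite product alphabet. The workers broadcast at most $RT$ bits in total, and a server outputs $\hat x$. Define $V(R)$ by (1) for the distribution-free problem.

**Corollary 5.1 (When compression is free).** *Under Assumption 2.2, exactly one of the following holds.*

1. *The gradient at the optimum has the form $g=\sum_ig_i(Z_i)$, and $V(R)=\mathbb E\|g\|^2$ for every $R>0$.*
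2. *The gradient has no such form, and $V(R)=\Theta(1/R)$ as $R\to0$.*

At a fixed rate, excess risk $\varepsilon$ requires asymptotically $RV(R)/(2\varepsilon)$ bits. In the first case, lowering the rate drives the coefficient $RV(R)$ to zero. In the second case it stays bounded away from zero, because the number of samples grows in proportion to the compression factor. The proof is in Appendix C.

## 6 CLOSED-FORM EXAMPLES

The method also applies to Gaussian data, where interaction turns out to give no benefit.

**Theorem 6.1.** *The following hold for every $R>0$ and every $r$.*

*(a) **Least squares.** Let the label $A\in\mathbb R$ and the features $B\in\mathbb R^d$ be jointly centered Gaussian with unknown nonsingular covariance, and let $\ell=\frac12(A-x^\top B)^2$. Put $\sigma^2=\operatorname{Var}(A\mid B)$ and $\rho^2=1-\sigma^2/\operatorname{Var}A$. Then*

$$V_r(R)=d\sigma^2\Big(1+\frac{1-\rho^2/d}{4^R-1}\Big).$$

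*(b) **Correlation.** For estimating the correlation $\rho\in(-1,1)$ of two standard Gaussians,*

$$V_r(R)=\frac{(1-\rho^2)^2}{1+\rho^2}+\frac{(1-\rho^2)^2}{4^R-1}.$$

*Moreover, with $k$ bits and any number of samples, the local minimax squared error is at least $(1-o(1))(1-\rho^2)^2/(2k\ln2)$, as $k\to\infty$ and then $\epsilon\to0$.*

The last bound matches the upper bound of Hadar et al. (2019). Theorem 4.2 also settles the local one-way version of the binary example studied by Amari (2011).

**Proposition 6.2.** *Let $A,B$ be uniform signs with correlation $\rho\in(-1,1)$, which is to be estimated, and let $h_2$ be the binary entropy. For $0<R\le h_2(\frac{1-\rho}2)$,*

$$V_1(R)=\frac{1-\rho^2}{z},\qquad\text{where }z\in(0,1]\text{ solves}\quad h_2\Big(\frac{1-\rho\sqrt z}2\Big)-h_2\Big(\frac{1-\sqrt z}2\Big)=R.$$

The proofs are in Appendices D and E.

## 7 CONCLUSION

For two workers, observability determines the exact statistical price of compression. Observable error can be removed at vanishing rate. Once the one-sample compressor is chosen optimally, no use of memory or coding across samples reduces the remainder.

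Our constants are local and asymptotic in fixed dimension, and the block codes that attain them are not computationally efficient. Exact formulas remain open for three or more workers, and for two workers that report to a server without feedback.

## A PROOF OF THEOREM 4.1

**Lemma A.1.** *Let $\Pi$ be finite-valued. Suppose $(\mathbf A,\mathbf B,\Pi)$ has a density, with respect to counting or Lebesgue measure, of the form*

$$\chi_1(\mathbf a,\pi)\,\chi_2(\mathbf b,\pi)\prod_{t=1}^TK(a_t,b_t).\tag{4}$$

*Let $h_t=h(A_t,B_t)$, $\alpha(\mathbf A,\Pi)$ and $\beta(\mathbf B,\Pi)$ be square integrable, and put $W_t=(\Pi,A_{>t},B_{<t})$. There are square-integrable $\alpha_t(A_t,W_t)$ and $\beta_t(B_t,W_t)$ such that*

$$\mathbb E\Big(\sum_th_t-\alpha-\beta\Big)^2\ge\sum_t\mathbb E(h_t-\alpha_t-\beta_t)^2 .$$

*Proof.* For $0\le t\le T$ define

$$G_t=(\Pi,A_{>t},B_{\le t}),\qquad L_t=\sum_{j\le t}h_j-\alpha,\qquad c_t=\mathbb E[L_t\mid G_t],\qquad Y_t=L_t-c_t .$$

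Then $Y_0=0$. Since $\beta$ is a function of $G_T$, the left side of the claim is at least $\mathbb EY_T^2$. We also have

$$Y_t=Y_{t-1}+\Delta_t,\qquad \Delta_t=h_t+c_{t-1}-c_t .$$

Fix $G_{t-1}$. The density (4) then factors into a function of $a_{<t}$ and a function of $b_{\ge t}$. Hence $A_{<t}$ and $B_t$ are independent given $G_{t-1}$. As $Y_{t-1}$ is a function of $(A_{<t},G_{t-1})$,

$$\mathbb E[Y_{t-1}\mid G_{t-1},B_t]=\mathbb E[Y_{t-1}\mid G_{t-1}]=0 .$$

The increment $\Delta_t$ is a function of $(G_{t-1},B_t)$, so it is orthogonal to $Y_{t-1}$. Therefore $\mathbb EY_T^2=\sum_t\mathbb E\Delta_t^2$. Finally, $G_{t-1}=(A_t,W_t)$ and $G_t=(B_t,W_t)$, so we may take $\alpha_t=-c_{t-1}$ and $\beta_t=c_t$. ∎

We now prove the theorem, taking all expectations at $\theta$. The inputs that produce a given transcript form a product set, so (4) holds with $K=P_\theta$.

**The one-sample protocol.** On input $(A,B)$, publicly draw a uniform index $t$ together with $A_{>t}$ and $B_{<t}$. Worker 1 privately draws $A_{<t}$ given $B_{<t}$, and worker 2 privately draws $B_{>t}$ given $A_{>t}$. They put their input in position $t$ and run the given protocol. The result is an $r$-message protocol with $U=(t,W_t)$.

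**Its information cost.** The chain rule and independence of the samples give

$$I(\mathbf A;\Pi\mid\mathbf B)=\sum_tI(A_t;\Pi,A_{>t},B_{\ne t}\mid B_t)\ge\sum_tI(A_t;W_t\mid B_t).$$

Expanding in the opposite order gives $I(\mathbf B;\Pi\mid\mathbf A)\ge\sum_tI(B_t;W_t\mid A_t)$. Moreover,

$$I(\mathbf A;\Pi\mid\mathbf B)+I(\mathbf B;\Pi\mid\mathbf A)\le RT.\tag{5}$$

To see (5), expand both terms bit by bit. Given any prefix, the next bit is determined by its speaker's data, so it contributes zero to one term and at most one to the other. Thus $\mathrm{IC}_\theta(U)\le R$.

**Its Fisher information.** Fix $z\in\mathbb R^n$. Let $h=z^\top s_\theta$, where $s_\theta$ is the score at $\theta$, and let $\Sigma=\sum_th_t$. The score of $(\Pi,\mathbf B)$ in direction $z$ is $\mathbb E[\Sigma\mid\Pi,\mathbf B]$. Hence

$$z^\top F_T(\theta)z=T\,\mathbb Eh^2-\mathbb E\big(\Sigma-\mathbb E[\Sigma\mid\Pi,\mathbf B]\big)^2.\tag{6}$$

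By Lemma A.1, the last expectation is at least $T$ times the squared distance from $h$ to the $U$-observable variables. That squared distance is $\mathbb Eh^2-z^\top J_\theta(U)z$. Since $U$ does not depend on $z$, the theorem follows. ∎

## B PROOF OF THEOREM 4.2

Here $o(1)$ denotes a quantity that vanishes as $T\to\infty$ and then $\epsilon\to0$.

### B.1 Mixing Protocols

Choosing among protocols by a public coin averages both $\mathrm{IC}$ and $J$, because the projection is computed separately for each value of $U$.

For $\tau\in(0,1)$, put $\tau'=\tau\min\{1,R/(2\log_2|\mathcal A|)\}$. Let $U^\tau$ run $U$ with probability $1-\tau$, send $A$ with probability $\tau'$, and otherwise stay silent. Then

$$\mathrm{IC}(U^\tau)\le(1-\tau)\mathrm{IC}(U)+\tau R/2,\qquad J(U^\tau)\succeq(1-\tau)J(U)+\tau'J_{\rm full}.\tag{7}$$

### B.2 Upper Bound

By (7), it suffices to attain $\mathcal V(U)$ when $\mathrm{IC}(U)<R$ and $J(U)\succ0$.

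**Coding.** Write $U=(U_0,\dots,U_L)$, where $U_0$ is the public coin. Let $q_j$ be the law of $U_j$ given $U_{<j}$ and the speaker's input. Let $\bar q_j$ be its law at $\theta_0$ given $U_{<j}$ and the listener's input. The numbers $I_j=\mathbb E\log_2(q_j/\bar q_j)$ sum to $\mathrm{IC}(U)$ by the chain rule. Choose $\delta>0$ with $\mathrm{IC}(U)+2L\delta<R$.

In round $j$, let $\mathcal U$ be the message alphabet. Let $Q$ and $\bar Q$ be the products of $q_j$ and $\bar q_j$ over the $T$ samples. The public coins supply independent uniform points $(\mathbf u_i,y_i)\in\mathcal U^T\times[0,1]$, each with an independent uniform label of $\lceil T(I_j+2\delta)\rceil$ bits.

The speaker selects the first $i$ with $y_i<Q(\mathbf u_i)$ and sends its label. The selected $\mathbf u_i$ has law $Q$. The listener lists all $i\le T|\mathcal U|^T$ with $y_i<2^{T(I_j+\delta)}\bar Q(\mathbf u_i)$, and looks for the received label in this list.

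Consider the ideal run, in which every selection is delivered. It produces exactly i.i.d. triples $(A_t,B_t,U^{(t)})$. The real run agrees with it unless, in some round of the ideal run, one of the following occurs.

- The selected index exceeds $T|\mathcal U|^T$. This has probability at most $e^{-T}$.
- The selected point has $\log_2(Q/\bar Q)>T(I_j+\delta)$. For small $\epsilon$, this logarithm is a sum of bounded i.i.d. terms with mean at most $I_j+\delta/2$. Hoeffding's inequality gives probability $e^{-\Omega(T)}$.
- Another listed index has the same label. The expected list size is at most $T2^{T(I_j+\delta)}$, so this has probability at most $T2^{-T\delta}$.

Step 3 of the algorithm costs $O(\log T)$ bits, so the budget holds for large $T$.

**Risk.** Let $\zeta=\bar\alpha+\bar\beta-m(\theta)$ in the ideal run. Uniformly in $\theta$, we have $T\,\mathbb E_\theta[\zeta\zeta^\top]=J(U)+o(1)$, and $\|\zeta\|\le\epsilon$ except with exponentially small probability. On that event, Taylor expansion gives

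$$2\big(f(\hat x,\theta)-f(x(\theta),\theta)\big)\le\|CJ(U)^{-1}\zeta\|^2+o(1)\|\zeta\|^2 .$$

Since $f$ is bounded, the exceptional events are negligible. The constant is therefore at most $\mathcal V(U)$.

### B.3 Lower Bound

**The van Trees argument** (Gill & Levit, 1995). Fix a smooth prior density $\lambda$ supported in the $\epsilon$-ball, with finite Fisher information $J_\lambda$. The worst-case risk is at least the Bayes risk, and for the latter we may fix all coins. Put $\bar J=\frac1T\int F_T(\theta)\lambda(\theta)\,d\theta$.

Assumption 2.2 and compactness give, uniformly,

$$2\big(f(x,\theta)-f(x(\theta),\theta)\big)\ge(1-o(1))\min\{\|x-x(\theta)\|_H^2,\ 4\epsilon\}.$$

Let $\tilde x$ be the $H$-projection of $\hat x$ onto the $H$-ball of radius $\sqrt\epsilon$ about $x^*$. For small $\epsilon$ this ball contains every $x(\theta)$. Hence the minimum above, at $x=\hat x$, is at least $\|e\|^2$, where $e=-H^{1/2}(\tilde x-x(\theta))$.

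Let $\xi$ be the $\theta$-gradient of the log joint density of $(\theta,\Pi,\mathbf B)$. Under this joint law, integration by parts gives $\mathbb E[e\xi^\top]=C+o(1)$. Also $\mathbb E[\xi\xi^\top]=T\bar J+J_\lambda$. Expanding $\mathbb E\|e-Z\xi/T\|^2\ge0$ yields

$$2T\cdot\text{risk}\ \ge\ 2\operatorname{tr}(ZC^\top)-\operatorname{tr}(Z\bar JZ^\top)-o(1),\tag{8}$$

uniformly over protocols and over matrices $Z$ in any fixed bounded set.

**Moving to $\theta_0$.** On the $\epsilon$-ball, $P_\theta\ge(1-o(1))P_{\theta_0}$ and $s_\theta=s+o(1)$. This has two consequences, both uniform in $U$.

First, $\mathrm{IC}_\theta(U)\ge(1-o(1))\mathrm{IC}(U)$. Indeed, $\mathrm{IC}$ is nonnegative and concave in the input law, because the entropies of $U$ given $A$ and given $B$ are concave, while its entropy given $(A,B)$ is linear.

Second, for unit vectors $z$ and with minima over observable $h$,

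$$\min_h\mathbb E_\theta(z^\top s_\theta-h)^2\ge\min_h\mathbb E(z^\top s-h)^2-o(1).$$

Hence $J_\theta(U)\preceq J(U)+o(1)I$.

By Theorem 4.1, there is thus an $\eta=o(1)$ such that every $F_T(\theta)/T$ belongs to

$$\{X:\ X\preceq J(U)+\eta I\text{ for some }U\text{ with }\mathrm{IC}(U)\le R+\eta\}.$$

This set is convex by B.1 and finite-dimensional, so it contains the average $\bar J$.

**Conclusion.** Take a corresponding $U$ and fix $\tau$. By (7), $\mathrm{IC}(U^\tau)\le R$ for small $\eta$. The matrix $Z=(1-\tau)CJ(U^\tau)^{-1}$ is bounded independently of the protocol. Substituting it into (8) and using $\bar J\preceq J(U^\tau)/(1-\tau)+\eta I$ gives

$$2T\cdot\text{risk}\ge(1-\tau)\mathcal V(U^\tau)-o(1)\ge(1-\tau)\inf_{\mathrm{IC}(U')\le R}\mathcal V(U')-o(1).$$

Let $\tau\to0$. ∎

## C PROOFS OF THE COROLLARIES

**Corollary 4.3.** Here $C=\mathbb E[gs^\top]$, $\mathbb Eg=0$, and the coordinates of $s$ span all centered functions of $(A,B)$. So $\hat g$ is unbiased exactly when $\mathbb E\hat g=0$ and $\mathbb E[\hat gs^\top]=C$. In that case $\mathbb E\|\hat g\|^2=\mathbb E\|g\|^2+\mathbb E\|\hat g-g\|^2$.

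The minimizer in (2) is centered and hence unbiased, which proves "$\ge$". Conversely, let $\hat g$ be unbiased and $U$-observable. Use $\hat g/(1-\tau)$ on the first branch of $U^\tau$ and zero on the others. Then (2) gives $\mathcal V(U^\tau)\le\mathbb E\|\hat g\|^2/(1-\tau)$, which proves "$\le$".

The surrogate loss is

$$\hat\ell(x)=\mathbb E\ell(x)+\mathbb E[\ell(x)s^\top]J(U)^{-1}\hat s_U .$$

It is observable. It is unbiased because it has the same inner products with $1$ and $s$ as $\ell(x)$. Since $m$ and $f$ are affine in $\theta$, its sample average is $f(x,m^{-1}(\bar\alpha+\bar\beta))$, up to rounding. ∎

**Corollary 5.1, upper bounds.** Let all workers broadcast each sample with public probability $\tau$, a small multiple of $\min\{R,1\}$. The budget is exceeded with exponentially small probability, in which case they abort. We have $J(U)\succeq\tau J_{\rm full}$, and both (2) and the risk calculation in B.2 apply with $M$ shares. In case 1, take $\hat g=g$. In case 2, take $g/\tau$ on broadcast samples and zero otherwise.

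**Corollary 5.1, lower bounds.** Merging all workers but one with the server gives a two-worker protocol. Corollary 4.3 then gives $V(R)\ge\mathbb E\|g\|^2$.

If $g$ is additive across every such split, changing one coordinate at a time shows that $g=\sum_ig_i(Z_i)$. In case 2, therefore, some split has

$$\Delta=g(a,b)-g(a',b)-g(a,b')+g(a',b')\ne0 .$$

Let $c$ range over these four corners. Let $q_c$ be the law of $U$ on input $c$, and put $\underline q(u)=\min_cq_c(u)$. For each $u$, the signed sum of an observable $\hat g$ over the corners vanishes. Unbiasedness therefore gives

$$\Delta=\sum_{u,c}\pm\big(q_c(u)-\underline q(u)\big)\hat g(c,u).$$

Let $p_{\min}$ be the smallest mass of $P_{\theta_0}$. By Cauchy–Schwarz,

$$\|\Delta\|^2\le\frac{\mathbb E\|\hat g\|^2}{p_{\min}}\sum_{u,c}\frac{(q_c-\underline q)^2}{q_c}\le\frac{32\,\mathbb E\|\hat g\|^2}{p_{\min}}\sum_{\text{edges }cc'}\big\|\sqrt{q_c}-\sqrt{q_{c'}}\big\|^2 .$$

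The second step uses $(q_c-\underline q)^2/q_c\le4(\sqrt{q_c}-\sqrt{\underline q})^2$ and the fact that any two corners are joined by at most two edges.

For each edge, compare both endpoints with the law of $U$ given their shared coordinate. Since $\|\sqrt q-\sqrt{q'}\|^2\le\mathrm{KL}(q\|q')$ in nats, the edge sum is at most $2\ln2\cdot\mathrm{IC}(U)/p_{\min}$. Hence $V(R)\ge p_{\min}^2\|\Delta\|^2/(45R)$. ∎

## D PROOF OF THEOREM 6.1

### D.1 An Extremal Inequality

**Lemma D.1.** *Let the pairs $(A_t,B_t)\in\mathbb R^2$ be i.i.d. with density $\gamma\propto\exp(-pa^2/2-qb^2/2+\kappa ab)$, where $p,q>0$ and $pq>\kappa^2$. For every deterministic protocol of rate $R$ and all square-integrable $\alpha,\beta$,*

$$\mathbb E\big(\langle\mathbf A,\mathbf B\rangle-\alpha(\mathbf A,\Pi)-\beta(\mathbf B,\Pi)\big)^2\ge\frac{T}{\kappa^2+4^Rpq}.$$

*Proof.* For a law $\nu$ on $\mathbb R^j\times\mathbb R^j$, let $D(\nu)$ be the squared $L^2(\nu)$ distance from $\langle A,B\rangle$ to sums $\alpha(A)+\beta(B)$ of square-integrable functions. Writing $\mathsf h$ for differential entropy in nats, put

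$$S(\nu)=\mathsf h(A\mid B)+\mathsf h(B\mid A)-j\ln(2\pi e).$$

Let $\gamma'$ be $\gamma$ with $p$ replaced by $p'=4^Rp$. Set

$$\Phi(y)=\frac1{\kappa^2+e^{-2y}},\qquad y_*=S(\gamma')=-\tfrac12\ln(p'q).$$

Let $\Lambda$ be the tangent line to $\Phi$ at $y_*$. It is increasing. We will prove that

$$D(\nu)\ge T\Lambda\big(S(\nu)/T\big)\quad\text{whenever }\nu\propto\chi_1(\mathbf a)\chi_2(\mathbf b)\gamma^{\otimes T}\text{ with }\chi_1,\chi_2\text{ bounded}.\tag{9}$$

The law of the data given $\Pi$ has this form. By (5), its value of $S$ averages at least $TS(\gamma)-RT\ln2=Ty_*$. Averaging (9) over $\Pi$ therefore proves the lemma.

*Step 1: nearly Gaussian pairs.* Let $\mu\propto e^{-\phi(a)-\psi(b)+\kappa ab}$ on $\mathbb R^2$, where $|\phi''-p'|\le\delta$ and $|\psi''-q|\le\delta$ for a small $\delta$. Put

$$w=\frac{\partial_a\partial_b\mu}{\mu}=(\kappa b-\phi'(a))(\kappa a-\psi'(b))+\kappa .$$

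The law $\mu$ has Gaussian tails, so integration by parts gives

$$\mathbb E[w\mid A]=\mathbb E[w\mid B]=0,\qquad\mathbb E[ABw]=1,\qquad\mathbb Ew^2=\mathbb E\,\partial_a\partial_bw=\kappa^2+\mathbb E[\phi''\psi''].$$

By Cauchy–Schwarz, $D(\mu)\ge\Phi(y)$, where $y=-\frac12\ln\mathbb E[\phi''\psi'']=y_*+O(\delta)$. Equality holds for $\mu=\gamma'$, because $w$ is then a multiple of $ab$ plus an additive function.

The Brascamp–Lieb (1976) inequality says that a density proportional to $e^{-\varphi}$ with $\varphi''>0$ has variance at most $\mathbb E[1/\varphi'']$. Apply it to each conditional law of $\mu$, and bound entropy by that of a Gaussian with the same variance. With Jensen's inequality this gives

$$S(\mu)\le\tfrac12\ln\big(\mathbb E[1/\phi'']\,\mathbb E[1/\psi'']\big)=y+O(\delta^2).$$

The equality holds because the terms of first order in $\phi''-p'$ and $\psi''-q$ agree. Since $\Phi(y)=\Lambda(y)+O(\delta^2)$, we obtain

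$$D(\mu)\ge\Lambda(S(\mu))-O(\delta^2).\tag{10}$$

*Step 2: smoothing.* In (9) we may assume that $\chi_1,\chi_2$ are bounded away from zero and have two bounded continuous derivatives. To justify this, convolve them with shrinking Gaussian kernels and add vanishing positive constants.

The joint and marginal densities relative to the Gaussian are then uniformly bounded and converge almost everywhere, so $S$ converges. The functional $D$ is an infimum, over bounded $\alpha,\beta$, of convergent integrals. So $D(\nu)$ is at least the limit superior of its approximations, and (9) passes to the limit.

*Step 3: spreading over many coordinates.* Append $(m-1)T$ independent pairs with law $\gamma'$. Let $E$ be the $T\times mT$ matrix whose rows are the normalized indicators of disjoint blocks of size $m$. Its rows are orthonormal and its columns have norm $m^{-1/2}$.

Rotate both extended vectors by the same orthogonal matrix, so that the original vectors become $E\mathbf a$ and $E\mathbf b$. The new law is

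$$\tilde\nu\propto\chi_1(E\mathbf a)\chi_2(E\mathbf b)\exp\big(-\tfrac12\mathbf a^\top\Gamma\mathbf a-\tfrac q2\|\mathbf b\|^2+\kappa\langle\mathbf a,\mathbf b\rangle\big),\qquad \Gamma=p'I-(p'-p)E^\top E.$$

It has the form (4). Rotation preserves $D$ and $S$, and the variances of independent centered residuals add. Hence

$$D(\tilde\nu)\le D(\nu)+(m-1)T\Phi(y_*),\qquad S(\tilde\nu)=S(\nu)+(m-1)Ty_*.\tag{11}$$

Let $\mu_t$ be the law of the $t$-th pair given $(A_{>t},B_{<t})$. We claim that it satisfies Step 1 with $\delta=O(1/m)$, uniformly in $t$ and in the conditioning.

The integrals over $a_{<t}$ and $b_{>t}$ separate, so $\mu_t$ has the form in Step 1, with

$$e^{-\phi(a_t)}\propto\int\chi_1(E\mathbf a)\,G(a_{\le t})\,da_{<t}.$$

Here $G$ is a Gaussian density with precision $p'I-(p'-p)E_t^\top E_t$, and $E_t$ consists of the first $t$ columns of $E$. The last column $v$ of its covariance satisfies

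$$p'v=\mathbf 1_t+(p'-p)E_t^\top E_tv,$$

where $\mathbf 1_t$ is the $t$-th basis vector. Applying $E_t$ and using $\|E_t\|\le1$ gives $\|E_tv\|\le m^{-1/2}/p$. Taking the last coordinate then gives $p'v_t=1+O(1/m)$.

Under $G$ we can write $E\mathbf a=a_tE_tv/v_t+\zeta$, with $\zeta$ independent of $a_t$. Step 2 now gives

$$\phi''(a_t)=\frac1{v_t}-\frac{d^2}{da_t^2}\ln\mathbb E_\zeta\,\chi_1\big(a_tE_tv/v_t+\zeta\big)=p'+O(1/m).$$

The same argument with precision $qI$ gives $\psi''=q+O(1/m)$. This proves the claim.

*Step 4: summation.* The chain rule, with conditioning dropped as in Appendix A, gives $S(\tilde\nu)\le\sum_t\mathbb ES(\mu_t)$. By Lemma A.1 and (10),

$$D(\tilde\nu)\ge\sum_{t\le mT}\mathbb ED(\mu_t)\ge mT\,\Lambda\Big(\frac{S(\tilde\nu)}{mT}\Big)-O(T/m).$$

Substitute (11), cancel $(m-1)T\Phi(y_*)$, and let $m\to\infty$. This proves (9). ∎

### D.2 Lower Bound

From here on, subscripts on $B$ denote coordinates. In (a), linear changes of variables by each worker reduce to the normalization of Section 3, and we use the precision matrix as the parameter. In (b), $d=1$. Define

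$$e_1=AB_1-\rho-\frac{\rho}{1+\rho^2}(A^2+B_1^2-2),\qquad e_j=(A-\rho B_1)B_j\quad(j\ge2).$$

In (a), set $g=B(\rho B_1-A)$. The scores in this case span all centered quadratic forms. In (b), the score is $e_1/\mathbb Ee_1^2$, and we set $g=-e_1$. In both cases:

- $C=\mathbb E[gs^\top]$;
- $g_j$ and $e_j$ lie in the span of the scores;
- $-g_j$ and $e_j$ equal $AB_j$ up to additive terms.

Given the other features, $(A,B_j)$ is Gaussian. At $\theta_0$, its precision parameters in the notation of Lemma D.1 are

$$p=q_1=\frac1{1-\rho^2},\qquad\kappa_1=\frac\rho{1-\rho^2},\qquad q_j=1,\quad\kappa_j=0\quad(j\ge2).$$

Put $\delta_j(R)=1/(\kappa_j^2+4^Rpq_j)$. Direct calculation gives $\mathbb Ee_j^2=\delta_j(0)$.

Choose $z_j$ with $z_j^\top s=g_j-c_je_j$, where $c_j$ is a constant. Condition on the other features of all samples and subtract the conditional means. This changes $AB_j$ only by additive terms. Equation (6), Lemma D.1 and continuity in $\theta$ then give

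$$z_j^\top\bar Jz_j\le\mathbb E(g_j-c_je_j)^2-(1+c_j)^2\delta_j(R)+o(1).$$

The derivation of (8) applies unchanged to these Gaussian families. Taking $z_j^\top$ as the rows of $Z$ yields

$$V_r(R)\ge\mathbb E\|g\|^2+\sum_j\big[(1+c_j)^2\delta_j(R)-c_j^2\delta_j(0)\big].$$

The maximum of the $j$-th bracket over $c_j$ is $(1/\delta_j(R)-1/\delta_j(0))^{-1}=1/((4^R-1)pq_j)$. Therefore

$$V_r(R)\ge\mathbb E\|g\|^2+\frac{(1-\rho^2)(d-\rho^2)}{4^R-1}.\tag{12}$$

Since $\mathbb E\|g\|^2$ is $d(1-\rho^2)$ in (a) and $(1-\rho^2)^2/(1+\rho^2)$ in (b), these are the stated values.

For the last claim of (b), apply (6) and Lemma D.1 with $R=k/T$:

$$F_T(\rho)\le T\,\frac{1+\rho^2}{(1-\rho^2)^2}\cdot\frac{4^R-1}{4^R+\rho^2}\le\frac{2k\ln2}{(1-\rho^2)^2}.$$

The second inequality follows from concavity in $R\ge0$. By the van Trees inequality, the Bayes squared error is at least $(\int F_T\lambda+J_\lambda)^{-1}$, which proves the claim.

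### D.3 Upper Bound

Let $U=A+N$, with $\sigma_N^2$ slightly larger than (3), so that $I(A;U\mid B)<R$. In the score, replace each product $AB_j$ by

$$UB_j-(U-A)\,\mathbb E[B_j\mid A].$$

The result $\tilde s$ is an observable polynomial with $\mathbb E[\tilde s\mid A,B]=s$. Since $g=CJ_{\rm full}^{-1}s$,

$$CJ_{\rm full}^{-1}\tilde s=g-N(B-\mathbb E[B\mid A]).$$

This vector has second moment $\mathbb E\|g\|^2+\sigma_N^2(d-\rho^2)$.

It remains to pass to finite alphabets. Let $[\cdot]_i$ round each coordinate toward zero to a multiple of $1/i$ in $[-i,i]$. Use the data $([A]_i,[B]_i)$ and the single message $U_i=[[A]_i+N]_i$. Its information cost is

$$I([A]_i;U_i)-I([B]_i;U_i).$$

The first term is at most $I(A;U)$, by the capacity formula for the Gaussian channel. The second has limit inferior at least $I(B;U)$, by lower semicontinuity of mutual information. The cost is therefore below $R$ for large $i$.

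Let $\tilde s_i$ be $\tilde s$ evaluated at the rounded variables. Then $\tilde s_i\to\tilde s$ in $L^2$. The score of the rounded model is $s_i=\mathbb E[s\mid[A]_i,[B]_i]$, so

$$K_i:=\mathbb E[\tilde s_is_i^\top]=\mathbb E[\tilde s_is^\top]\to J_{\rm full}.$$

For large $i$, the matrix $K_i$ is invertible. This forces $J(U_i)\succ0$ and makes $CK_i^{-1}\tilde s_i$ feasible in (2). Appendix B.2 therefore attains a constant of at most $\mathbb E\|CK_i^{-1}\tilde s_i\|^2$. Letting $i\to\infty$, and then letting $\sigma_N^2$ decrease to (3), matches (12). ∎

## E PROOF OF PROPOSITION 6.2

The score is $(AB-\rho)/(1-\rho^2)$. For a one-way protocol, put $y=\mathbb E[A\mid U]$. Given $U$, the pair has law

$$\nu(a,b)=(1+ya)(1+\rho ab)/4.$$

If $|y|<1$, the orthogonal complement of the additive functions is spanned by $ab/\nu(a,b)$. The squared distance from $AB$ to those functions is therefore

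$$\frac{16}{\sum_{a,b}\nu(a,b)^{-1}}=(1-y^2)(1-\rho^2).$$

The expression on the right is also correct when $|y|=1$. Hence $J(U)=\mathbb E[y^2]/(1-\rho^2)$.

The information cost is $I(A;U)-I(B;U)=\mathbb E\,\varphi(y^2)$, where

$$\varphi(z)=h_2\Big(\frac{1-\rho\sqrt z}2\Big)-h_2\Big(\frac{1-\sqrt z}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{(1-\rho^{2j})z^j}{2j(2j-1)}.$$

This function is increasing and convex, so Jensen's inequality gives $\mathbb E[y^2]\le\varphi^{-1}(R)$. Sending $A$ through a binary symmetric channel attains equality. Theorem 4.2 completes the proof. ∎
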